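\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Large gradients in the Hamiltonian variational ansatz\\ without effective Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variational quantum algorithm needs initial parameters at which the gradient is large enough to be measured.
For the Hamiltonian variational ansatz (HVA) on $N$ qubits, Park and Killoran proved that a gradient component of constant size at the origin keeps a quarter of that size while the sum of the parameters is below a threshold of order $1/N$.
Their proof replaces the circuit by effective Hamiltonian evolutions and relies on a truncation theorem for the Floquet--Magnus expansion.
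We prove the same theorem in a few lines, with no approximation and no external result.
The idea is to turn on the parameters one at a time, in circuit order: along this path, each second derivative that we need contains a commutator with the unevolved observable.
A separate short argument raises the threshold to a constant independent of $N$ and of the depth, which is the optimal order.
\end{abstract}

\section{Introduction}

Variational quantum algorithms tune the parameters of a quantum circuit to minimize the expectation value of an observable~\cite{cerezo}.
For many circuits, randomly chosen parameters give gradients that are exponentially small in the number of qubits $N$, a phenomenon known as a \textit{barren plateau}~\cite{mcclean}.
The Hamiltonian variational ansatz (HVA)~\cite{wecker}, whose layers are generated by the parts of a many-body Hamiltonian, can also have this problem~\cite{larocca}.

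Park and Killoran~\cite{PK} identified a region of parameters where it does not occur.
Their main theorem states that, for a local observable, a gradient component of size $g=\Theta(1)$ at the origin remains at least $g/4$ when the parameters sum to at most some $\tau_0=\Theta(1/N)$.
The proof has three stages.
It first establishes a speed limit for the gradient of a circuit made of two Hamiltonian evolutions.
It then brings the HVA approximately into that form, using the Floquet--Magnus (FM) truncation theorem of Kuwahara, Mori, and Saito~\cite{KMS}.
Finally, it estimates the norms and locality of the effective Hamiltonians and carries the truncation error through to the gradient.
Park, Kang, and Huh~\cite{PKH} followed the same route for the hardware-efficient ansatz, and we know of no other proof in the literature.

More general smoothness arguments give different conclusions.
The usual Lipschitz estimate for the gradient (see, e.g., Ref.~\cite[Appendix~G]{coyle}) contains the norms of two generators, and so only gives a threshold of order $1/N^2$ for the HVA.
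Mhiri et al.~\cite{mhiri} used Taylor expansions to treat small parameter regions of many ans\"atze, including the HVA, but they bound the variance of the cost over a region rather than the gradient at each point.

Here we show that the last two stages of the original proof are unnecessary.
The speed limit of Ref.~\cite[Proposition~1]{PK}, which is the closest precursor of our argument, integrates a derivative of the gradient along a path with two segments, one for each effective Hamiltonian.
We keep this idea but use a path in the parameter space of the circuit itself, with one segment for each layer.
If the segments are taken in circuit order, an estimate of the same form holds on all of them, and the theorem follows for every $N$.
We also prove, independently, that the threshold can be taken to be a constant, which Ref.~\cite{PK} left open.

Section~\ref{sec:prelim} fixes the notation, and Sec.~\ref{sec:main} contains the complete proof of the theorem.
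The constant threshold is treated in Sec.~\ref{sec:constant}, and Sec.~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

Given Hamiltonians $H^{(1)},\dots,H^{(q)}$ on $N$ qubits, the HVA with $p$ blocks is the circuit
\begin{align}
U(\bth)=\prod_{n=p}^{1}\bigl[e^{-i\theta_{n,q}H^{(q)}}\cdots e^{-i\theta_{n,1}H^{(1)}}\bigr]
= e^{-i\theta_lG_l}\cdots e^{-i\theta_1G_1}. \label{eq:hva}
\end{align}
In the second form we number the $l=pq$ layers by $a=(n-1)q+m$, with $\theta_a=\theta_{n,m}$ and $G_a=H^{(m)}$.
For an initial state $\rho_0$ and an observable $O$, the cost function is $C(\bth)=\langle U(\bth)^\dagger O\,U(\bth)\rangle$, where $\langle A\rangle=\Tr[\rho_0A]$.
We write $\Vert\cdot\Vert$ for the operator norm, so that $|\langle A\rangle|\le\Vert A\Vert$, and put $\Vert\bth\Vert_1=\sum_a|\theta_a|$.

Define the linear maps $\cL_a$ and $\cE_a=e^{\theta_a\cL_a}$ on operators by
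\begin{align}
\cL_aA=i[G_a,A],\qquad \cE_aA=e^{i\theta_aG_a}Ae^{-i\theta_aG_a}.
\end{align}
Each $\cE_a$ preserves the norm, is the identity when $\theta_a=0$, and has derivative $\cE_a\cL_a$ with respect to $\theta_a$.
Since $C=\langle\cE_1\cdots\cE_lO\rangle$, the gradient is
\begin{align}
\partial_aC(\bth)=\langle\cE_1\cdots\cE_a\,\cL_a\,\cE_{a+1}\cdots\cE_l\,O\rangle. \label{eq:grad}
\end{align}
In particular, $|\partial_aC(\bm 0)|=|\Tr[\rho_0[H^{(m)},O]]|$ does not depend on the block $n$.

We assume that $O$ acts on at most $s$ sites, that $\Vert O\Vert=\mathcal{O}(1)$, and that for every $m$
\begin{align}
H^{(m)}=\sum_{1\le|X|\le k}h^{(m)}_X,\qquad
\sum_{X\ni x}\Vert h^{(m)}_X\Vert\le J\quad\text{for every site }x. \label{eq:local}
\end{align}
Here $h_X^{(m)}$ is Hermitian and acts on the set of sites $X$, and $s$, $k$, $J$ are positive constants.
This includes the setting of Ref.~\cite{PK}, with the same $J$.
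That work further assumes that the terms of each $H^{(m)}$ are commuting Pauli strings on nearby sites of a lattice, that $\rho_0$ is pure, and that the parameters are positive, in which case $\Vert\bth\Vert_1$ is their sum.
We need none of these further assumptions.

\section{Gradients along a layer-by-layer path}
\label{sec:main}

We first bound the change of the gradient for arbitrary generators, and then insert locality.

\begin{proposition}[Speed limit for layered circuits]\label{prop:path}
Let $G_1,\dots,G_l$ and $O$ be any Hermitian operators, and let $K=\max_b\Vert G_b\Vert$ and $Q=\max_b\Vert[G_b,O]\Vert$.
Then, for every $a$ and every $\bth\in\mathbb{R}^l$,
\begin{align}
|\partial_aC(\bth)-\partial_aC(\bm 0)|\le 2KQ\,\Vert\bth\Vert_1. \label{eq:speed}
\end{align}
\end{proposition}

\begin{proof}
Go from $\bm 0$ to $\bth$ along $l$ segments, where the $b$-th segment consists of the points $(\theta_1,\dots,\theta_{b-1},t,0,\dots,0)$ with $t$ running from $0$ to $\theta_b$.
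On this segment $\cE_{b+1},\dots,\cE_l$ are the identity, so differentiating Eq.~\eqref{eq:grad} gives
\begin{align}
\partial_b\partial_aC=
\begin{cases}
\langle\cE_1\cdots\cE_a\,\cL_a\,\cE_{a+1}\cdots\cE_b\,(\cL_bO)\rangle & \text{if } a\le b,\\[2pt]
\langle\cE_1\cdots\cE_b\,\cL_b\,(\cL_aO)\rangle & \text{if } a>b,
\end{cases}
\end{align}
where the product $\cE_{a+1}\cdots\cE_b$ is empty for $a=b$.
In both cases the operator in parentheses has norm at most $Q$, the other commutator multiplies the norm by at most $2K$, and the maps $\cE$ preserve it.
Hence $\partial_aC$ changes by at most $2KQ|\theta_b|$ along the $b$-th segment.
Summing over $b$ gives Eq.~\eqref{eq:speed}.
\end{proof}

For the HVA, summing the inequality in Eq.~\eqref{eq:local} over all sites bounds $K$.
Only the terms that meet the support of $O$ contribute to $[G_b,O]$, so summing over that support bounds $Q$:
\begin{align}
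K\le JN,\qquad Q\le 2Js\Vert O\Vert. \label{eq:KQ}
\end{align}
This already gives the main theorem of Ref.~\cite{PK}.

\begin{theorem}[Theorem~1 of Park and Killoran~\cite{PK}]\label{thm:main}
Consider the HVA and the local observable $O$ of Sec.~\ref{sec:prelim}, and suppose that $g:=|\Tr[\rho_0[H^{(m)},O]]|=\Theta(1)$.
Then there is $\tau_0=\Theta(1/N)$, independent of the depth, such that $\Vert\bth\Vert_1\le\tau_0$ implies
\begin{align}
\Bigl|\frac{\partial C}{\partial\theta_{n,m}}\Bigr|\ge\frac g4\qquad\text{for all } n.
\end{align}
\end{theorem}

\begin{proof}
By Eqs.~\eqref{eq:speed} and~\eqref{eq:KQ}, we have $|\partial C/\partial\theta_{n,m}|\ge g-4J^2sN\Vert O\Vert\,\Vert\bth\Vert_1$.
It therefore suffices to take
\begin{align}
\tau_0=\frac{3g}{16J^2s\Vert O\Vert\,N}.
\end{align}
This is $\Theta(1/N)$, because $g/(2Js)\le\Vert O\Vert=\mathcal{O}(1)$.
\end{proof}

Two comments are in order.
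First, the choice of path is what saves a factor of $N$.
At a general point, such as one on the straight line from $\bm 0$ to $\bth$, both commutators in $\partial_b\partial_aC$ act on an evolved operator that may be supported on all qubits, and the immediate bound is $4K^2\Vert O\Vert=\mathcal{O}(N^2)$.
On our path, one of them always acts on $O$ itself.

Second, Proposition~\ref{prop:path} also replaces the FM argument in Ref.~\cite{PKH}.
After the fixed entangling gates are removed as in that work, there remain $2pN$ gates, each generated by one bounded local operator, and $O$ is a Pauli string or a local Hamiltonian.
Thus $K,Q=\mathcal{O}(1)$.
If each angle is at most $\gamma/(pN)$ in magnitude, Eq.~\eqref{eq:speed} shows that every gradient component is within $4KQ\gamma$ of its value at the origin.

\section{Large gradients for a constant sum of parameters}
\label{sec:constant}

The proof of Theorem~\ref{thm:main} is complete, and this section is a strengthening of its statement.
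The remaining factor of $N$ comes from the bound $K\le JN$.
It disappears if we expand all the layers in Eq.~\eqref{eq:grad}, so that every commutator acts on a sum of few-body operators.

\begin{proposition}[Size-independent speed limit]\label{prop:series}
In the setting of Sec.~\ref{sec:prelim}, let $\lambda=2J\max\{k,s\}$.
If $\lambda\Vert\bth\Vert_1<1$, then for every $a$,
\begin{align}
|\partial_aC(\bth)-\partial_aC(\bm 0)|\le\lambda\Vert O\Vert\Bigl[\frac{1}{(1-\lambda\Vert\bth\Vert_1)^2}-1\Bigr]. \label{eq:series_bound}
\end{align}
\end{proposition}

Appendix~\ref{app:series} gives a self-contained proof, whose ingredients are standard.
The factorial bound on nested commutators goes back to Robinson~\cite{robinson} (see Ref.~\cite{PGPH} for an account), and a version of it from Ref.~\cite{KMS} is used in Ref.~\cite{PK} to estimate the FM terms.
Related series have been applied to variational circuits~\cite{hadfield,anshu}, to short-time dynamics~\cite{wild}, and to gradients in optimal control~\cite{mishra}.
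We are not aware of an earlier statement of the following consequence.

\begin{theorem}\label{thm:constant}
Under the assumptions of Theorem~\ref{thm:main}, we have $|\partial C/\partial\theta_{n,m}|\ge g/2$ for all $n$ whenever
\begin{align}
\Vert\bth\Vert_1\le\tau_1:=\frac{g}{6\lambda^2\Vert O\Vert}=\Theta(1).
\end{align}
\end{theorem}

\begin{proof}
Equation~\eqref{eq:KQ} gives $g\le\lambda\Vert O\Vert$, so $u:=\lambda\Vert\bth\Vert_1\le1/6$.
On $[0,1/6]$ we have $(1-u)^{-2}-1\le3u$, since the left side is convex and the inequality holds at both endpoints.
The right side of Eq.~\eqref{eq:series_bound} is then at most $3\lambda^2\Vert O\Vert\tau_1=g/2$.
\end{proof}

Park and Killoran observed that the threshold cannot in general exceed a constant, and we recall their example in Appendix~\ref{app:example}.
Theorem~\ref{thm:constant} thus has the optimal dependence on $N$.
They also raised the possibility that the mean squared gradient is at least inverse polynomial on a region with a constant threshold.
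Theorem~\ref{thm:constant} shows that it is at least $g^2/4$ for every probability distribution on $\{\Vert\bth\Vert_1\le\tau_1\}$.

\section{Conclusion}
\label{sec:conclusion}

The large-gradient theorem for the HVA follows from one second-derivative estimate, taken along the path that turns on the layers in order.
No effective Hamiltonian is needed, and hence there is no truncation error and no minimum system size.
Expanding the layers in a power series gives the stronger statement that a constant total evolution time is allowed at any depth.

Like the original theorem, both results assume a large gradient at the origin, and neither guarantees that an optimizer stays in the region or finds a good solution.
They also leave open the conjecture of Ref.~\cite{PK} on gradients after long-time evolution.

\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition~\ref{prop:series}}
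\label{app:series}

We first bound nested commutators and then sum the series.
If $A$ acts on a set of sites $S$, then $[h^{(m)}_X,A]$ acts on $S\cup X$ and vanishes unless $X$ meets $S$.
Equation~\eqref{eq:local} therefore gives
\begin{align}
\sum_X\Vert[h^{(m)}_X,A]\Vert\le2J|S|\,\Vert A\Vert. \label{eq:one_step}
\end{align}
Now expand every generator in $\cL_{a_r}\cdots\cL_{a_1}O$ into its local terms.
After $j$ commutators, each resulting term acts on at most $s+jk\le(j+1)\max\{k,s\}$ sites.
By Eq.~\eqref{eq:one_step}, the next commutator multiplies the sum of the norms of the terms by at most $(j+1)\lambda$.
Taking $j=0,\dots,r-1$, we obtain for any $a_1,\dots,a_r$
\begin{align}
\Vert\cL_{a_r}\cdots\cL_{a_1}O\Vert\le r!\,\lambda^r\Vert O\Vert. \label{eq:nested}
\end{align}

Next, substitute the exponential series of each $\cE_b=e^{\theta_b\cL_b}$ into Eq.~\eqref{eq:grad}.
These series converge absolutely because the space is finite dimensional, so
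\begin{align}
\partial_aC(\bth)=\sum_{r_1,\dots,r_l\ge0}\ \prod_{b=1}^l\frac{\theta_b^{r_b}}{r_b!}\,
\bigl\langle\cL_1^{r_1}\cdots\cL_a^{r_a+1}\cdots\cL_l^{r_l}O\bigr\rangle.
\end{align}
The term of degree zero is $\partial_aC(\bm 0)$.
Each term of degree $r=r_1+\dots+r_l$ contains $r+1$ commutators.
By the multinomial theorem, the weights $\prod_b|\theta_b|^{r_b}/r_b!$ of these terms add up to $\Vert\bth\Vert_1^r/r!$.
Equation~\eqref{eq:nested} then yields
\begin{align}
|\partial_aC(\bth)-\partial_aC(\bm 0)|
\le\sum_{r\ge1}\frac{\Vert\bth\Vert_1^r}{r!}\,(r+1)!\,\lambda^{r+1}\Vert O\Vert
=\lambda\Vert O\Vert\sum_{r\ge1}(r+1)\bigl(\lambda\Vert\bth\Vert_1\bigr)^r,
\end{align}
which equals the right side of Eq.~\eqref{eq:series_bound} when $\lambda\Vert\bth\Vert_1<1$. \qed

\section{Optimality of the constant threshold}
\label{app:example}

The following is the example of Ref.~\cite[Appendix~F]{PK} with its unused layers omitted.
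Take $q=1$, $H^{(1)}=\sum_xZ_x$, $O=Y_1$, and the initial state $|+\rangle^{\otimes N}$.
With $\Upsilon=\sum_n\theta_{n,1}$, we have $U^\dagger OU=Y_1\cos2\Upsilon+X_1\sin2\Upsilon$, and hence $C=\sin2\Upsilon$.
Every gradient component equals $2\cos2\Upsilon$.
Thus $g=2$ for all $N$, while the gradient vanishes at $\Upsilon=\pi/4$.

\end{document}
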